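\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\TOT}{\mathit{TOT}}

\begin{document}
\title{A Square-Root Law for Strategic Bidding in Delay Constrained Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bidding game of Hou and Kumar, wireless clients with packet
deadlines each pay a single bid to an access point, which divides its
time slots by weighted proportional fairness. Positive fixed points
of the game maximize the total utility when clients treat their
prices as given. This paper asks how much utility is lost when
clients anticipate the effect of their bids, and know in particular
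that leftover slots are free. Utilities are assumed to be
non-negative, non-decreasing, continuous, and concave.

Let a period have $\tau$ slots and let every channel have reliability
at least $p$. We prove that, for any number of clients, a Bayes-Nash
equilibrium with independent utilities loses at most a fraction
$160/\sqrt{\tau p}$ of the optimal total utility. A pure Nash
equilibrium loses at most $2\sqrt{(1-p)/(\tau p)}+12/(\tau p)$. When
$\tau p(1-p)$ is large, we construct pure equilibria that lose a
constant multiple of $\sqrt{(1-p)/(\tau p)}$. For each fixed $p<1$,
the worst loss is thus of exact order $\tau^{-1/2}$. We also show
that Bayes-Nash and coarse correlated equilibria keep half of the
optimum on every polymatroid. This constant is tight once clients are
allowed to have no packet in some periods.
\end{abstract}

\section{Introduction}\label{section:introduction}

We study what happens to delay constrained QoS when clients
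understand the scheduler that they are paying. Hou and Kumar
\cite{HK10} have proposed a simple market for real-time traffic. Each
client announces a payment, and the access point (AP) gives priority
to the clients that have received the fewest time slots per unit of
payment. This \emph{weighted transmission} (WT) policy needs no
knowledge of the channels. Its optimality in \cite{HK10} rests on
each client believing that its delivery ratio is proportional to its
payment.

That belief can be far from the truth, even for a very small client.
In some periods the AP delivers all other packets early, and a client
that bids almost nothing is then served. Different clients also pay
different prices for a slot, and a client can move to another price
level by changing its bid. We therefore consider the game in which
clients know how bids are turned into delivery ratios. We measure its
\emph{loss}, the fraction of the optimal total utility that is missing
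at an equilibrium. All utilities are non-negative, non-decreasing,
continuous, and concave.

The known bounds for Kelly's mechanism do not settle this question.
They require either a single resource or a separate bid for every
capacity constraint. Here there is a constraint for every subset of
clients, and only one bid per client. With one bid per user, general
networks have no constant guarantee \cite{HY04}.

We make three contributions. First, we show that every Bayes-Nash
equilibrium with independent utilities, and every coarse correlated
equilibrium, loses at most one half whenever the feasible region is a
polymatroid. With variable-bit-rate traffic, this is tight even for
pure equilibria. So the bound of one quarter for a single link
\cite{JT04} does not extend to polymatroids.

Second, we bound the loss in the model of \cite{HK10} in terms of the
period length $\tau$ and the lowest channel reliability $p$. The loss
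is at most $160/\sqrt{\tau p}$ for Bayes-Nash equilibria with
independent utilities, and at most
$2\sqrt{(1-p)/(\tau p)}+12/(\tau p)$ for pure equilibria. The bounds
contain no logarithmic factor and do not depend on the number of
clients or on the slopes of the utilities. Randomized bids have to be
covered, because we show that pure equilibria need not exist, while
mixed ones do exist for strictly increasing utilities.

Third, we show that the square root is necessary. If $\tau p(1-p)$
exceeds an absolute constant, some pure equilibrium loses a constant
multiple of $\sqrt{(1-p)/(\tau p)}$. No client can use more than a
fraction $1/(\tau p)$ of the slots, so market power alone would
suggest a loss of that smaller order. The reason for the difference
is that about $\sqrt{\tau p(1-p)}$ places in the service order are
reached only in some periods. In our construction, the clients in
these places settle for a cheap and uncertain service, although they
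value further deliveries more than the clients ahead of them do.

Section \ref{section:related} discusses earlier work, and Section
\ref{section:model} defines the game. Section \ref{section:supply}
describes what a bid buys and treats the existence of equilibria.
Section \ref{section:half} proves the bound of one half. The upper
bounds for long periods are in Section \ref{section:upper}, and the
lower bounds are in Section \ref{section:lower}. Section
\ref{section:conclusion} lists what remains open.

\section{Related Work}\label{section:related}

Hou, Borkar, and Kumar \cite{HBK09} have introduced the QoS model and
found its feasible region, and Hou and Kumar \cite{HK09} have extended
it to variable-bit-rate traffic. The game of \cite{HK10} adapts the
decomposition of Kelly \cite{FK97} to this region. Akhil and
Sundaresan \cite{AS16} have studied the convergence of such
iterations for price-taking users. Hou and Kumar \cite{HK10b} have
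later handled selfish clients by a different mechanism, an auction
held in every period. Yang and Hajek \cite{YH07} and Johari and
Tsitsiklis \cite{JT09} have obtained efficient equilibria from scalar
bids by using VCG payments, which require knowledge of the feasible
region. We keep the payments and the scheduler of \cite{HK10}.

Johari and Tsitsiklis \cite{JT04} have proved that pure equilibria of
Kelly's mechanism achieve $3/4$ of the optimum, on one link and on
networks with one bid per link. Nguyen and Tardos \cite{NT07} have
extended this to polyhedra with one bid per constraint. Hajek and
Yang \cite{HY04} have shown that, with a single bid per user, network
equilibria can fail to exist or be arbitrarily inefficient. For
Bayes-Nash and coarse correlated equilibria, Syrgkanis and Tardos
\cite{ST13} have given a constant guarantee. Caragiannis and
Voudouris \cite{CV16} have raised it to $1/2$ for one resource, and
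Christodoulou, Sgouritsa, and Tang \cite{CST16} have obtained $1/2$
for subadditive users who bid on each resource separately. Our
Theorem \ref{theorem:half} extends \cite{CV16} to all polymatroids
with one bid per client. Its last step uses the deviation of
\cite{CV16} and the type sampling of \cite{ST13}; the new part is
Lemma \ref{lemma:split}. A factor of two for proportional fairness on
polymatroids also appears in online scheduling \cite{JLZ26}, where
there are no strategic agents.

Feldman \emph{et al.} \cite{FILRS16} and Cole and Tao \cite{CT16}
have shown that several other auctions and markets become efficient
as they grow. We know of no earlier efficiency bound for
price-anticipating clients in the game of \cite{HK10}.

\section{System Model and Equilibrium Conditions}\label{section:model}

The set of clients is $\TOT=\{1,\dots,N\}$. Each client has one
packet per period of $\tau$ slots, and the packet expires when the
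period ends. A transmission for client $n$ takes one slot and
succeeds independently with probability $p_n\geq p>0$. We write
$m_n:=1/p_n$, $m:=1/p$, $x(S):=\sum_{n\in S}x_n$, and
$S+n:=S\cup\{n\}$.

Let $G_S$ be the number of transmissions needed to deliver all packets
of $S$. It is a sum of independent geometric variables with means
$m_n$. Define
\[
f(S):=E\min(\tau,G_S),\qquad h(S):=P(G_S\leq\tau),
\]
and let $I_S:=\tau-f(S)$ be the expected idle time. A delivery ratio
$q_n$ corresponds to the \emph{workload} $w_n=m_nq_n\leq m_n$. By
\cite{HBK09}, a vector $w\geq0$ is feasible exactly when
\begin{equation}\label{eq:feasible}
w(S)\leq f(S)\quad\mbox{for all }S\subseteq\TOT.
\end{equation}
We call $S$ \emph{tight} if equality holds. Since
$E\min(t,G_{\{n\}})=m_nP(G_{\{n\}}\leq t)$ for integers $t\geq0$, we
have
\begin{equation}\label{eq:marginal}
f(S+n)-f(S)=m_nh(S+n),\qquad n\notin S.
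\end{equation}
Thus $f$ is non-decreasing and submodular, with $f(\emptyset)=0$ and
$f(\{n\})>0$. For any $f$ with these four properties, we call the
region (\ref{eq:feasible}) a \emph{polymatroid}. The definitions
below, and Sections \ref{section:supply} and \ref{section:half}, apply
to every polymatroid.

We express the utility of client $n$ as a function $V_n$ of its
workload. It is non-negative, non-decreasing, continuous, and
concave, so that
\begin{equation}\label{eq:concave}
V_n(\theta x)\geq\theta V_n(x),\qquad0\leq\theta\leq1.
\end{equation}
Non-negativity is not assumed in \cite{HK10}, but it is needed for a
ratio of utilities to be meaningful.

Given bids $\rho_n\geq0$, the clients with positive bids receive the
unique workloads that solve the following problem.

\medskip\noindent\textbf{ACCESS-POINT:}
\[
\mbox{Max }\textstyle\sum_{n:\rho_n>0}\rho_n\log w_n
\quad\mbox{over feasible }w.
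\]
These are the long-term workloads of the WT policy
\cite[Theorems 5 and 6]{HK10}. Clients that bid zero share the
leftover slots by an arbitrary fixed measurable rule, under which $w$
is feasible and $\TOT$ is tight. The \emph{net utility} of client $n$
is $V_n(w_n)-\rho_n$.

\begin{definition}
Let the utility functions be random and the feasible region fixed. A
\emph{Bayes-Nash equilibrium} is a choice of random bids such that the
pairs $(V_n,\rho_n)$ are independent and, almost surely, each $\rho_n$
maximizes the expected net utility of client $n$ given $V_n$. It is a
\emph{mixed equilibrium} if the utilities are deterministic, and a
\emph{pure equilibrium} if the bids are deterministic too.
\end{definition}

\begin{definition}
For deterministic utilities, a \emph{coarse correlated equilibrium} is
a joint distribution of bids under which no client can raise its
expected net utility by switching to a constant bid.
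\end{definition}

For an equilibrium, let $\SW:=E\sum_nV_n(w_n)$ and
$R:=E\rho(\TOT)$. Let $x^*$ be a feasible vector that maximizes the
total utility for the realized utility functions, and let
$\OPT:=E\sum_nV_n(x_n^*)$, which we assume finite and positive. The
loss is $1-\SW/\OPT$. A zero bid gives non-negative net utility, so
$R\leq\SW$.

The \emph{price} of client $n$ is $\lambda_n:=\rho_n/w_n$, with
$\lambda_n:=0$ if $\rho_n=0$. Let $H(\ell):=\{n:\lambda_n>\ell\}$. We
will use the following standard fact \cite{JE70,SF80}.

\begin{lemma}\label{lemma:tight}
A feasible $w$, positive on the positive bidders, solves
$ACCESS$-$POINT$ if and only if $H(\ell)$ is tight for all
$\ell\geq0$. In that case,
$\rho(\TOT)=\int_0^\infty f(H(\ell))\,d\ell$.
\end{lemma}
\begin{IEEEproof}
The first order condition says that $w$ maximizes
$\sum_n\lambda_nx_n=\int_0^\infty x(H(\ell))\,d\ell$ over feasible
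$x$. The sets $H(\ell)$ are nested, and the greedy algorithm
\cite{JE70} gives a feasible vector for which all of them are tight.
\end{IEEEproof}

\section{Supply Curves and Existence of Equilibria}\label{section:supply}

A change of one bid can merge and split the sets $H(\ell)$. We
summarize its effect by a curve that depends only on the other bids.
For $\ell>0$, let $g_\ell(S):=f(S)-\rho(S)/\ell$, and define the
\emph{supply curve} of client $n$ by
\begin{equation}\label{eq:supply}
X_n(\ell):=\min_{S\not\ni n}\Big[f(S+n)-\frac{\rho(S)}{\ell}\Big]
-\min_{S\not\ni n}g_\ell(S).
\end{equation}
If $S$ attains the first minimum, we call $A=S+n$ a \emph{blocking
set} for $n$ at $\ell$.

\begin{lemma}\label{lemma:supply}
The following hold for all bids and all $\ell>0$.
\begin{enumerate}[(i)]
\item $H(\ell)$ minimizes $g_\ell$. Hence it is a blocking set for
$n$ if $\ell<\lambda_n$, and otherwise it attains the second minimum
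in (\ref{eq:supply}).
\item If $A=S+n$ is a blocking set, then
$X_n(\ell)\geq f(A)-f(S)$.
\item If client $n$ bids $r>0$, its workload $z$ satisfies
$z=X_n(r/z)$ and lies between $r/\ell$ and $X_n(\ell)$.
\item If the bid $r>0$ gives workload $z$, the bid $\theta r$ gives a
workload in $[\theta z,z]$, for $0\leq\theta\leq1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have
\begin{equation}\label{eq:g}
g_\ell(S)=[f(S)-w(S)]+\sum_{j\in S}w_j(1-\lambda_j/\ell).
\end{equation}
Both $H(\ell)$ and $\{j:\lambda_j\geq\ell\}$ are tight, and both
minimize the last sum. So both minimize $g_\ell$. The first bracket in
(\ref{eq:supply}) equals $g_\ell(S+n)+\rho_n/\ell$, and (i) follows.
For (ii), bound the second minimum by $g_\ell(S)$.

Let $\rho_n=r$ and $\lambda=r/z$. One of the two minimizers of
$g_\lambda$ just found contains $n$, and the other does not. Hence
$X_n(\lambda)=r/\lambda=z$.

We next show that $X_n$ is non-decreasing. Let $\ell<\ell'$, let $S$
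attain the first minimum at $\ell'$, and let $T$ attain the second
minimum at $\ell$. By submodularity,
\begin{align*}
&f(S+n)-\rho(S)/\ell'+g_\ell(T)\\
&\quad\geq f((S\cup T)+n)-\rho(S\cup T)/\ell+g_{\ell'}(S\cap T).
\end{align*}
The right side is at least the first minimum at $\ell$ plus the second
minimum at $\ell'$. Thus $X_n(\ell')\geq X_n(\ell)$. Now
$\lambda\leq\ell$ gives $r/\ell\leq z\leq X_n(\ell)$, and
$\lambda\geq\ell$ gives the reverse inequalities. This proves (iii).

For $\theta>0$, part (iv) is (iii) with $\ell=r/z$. For $\theta=0$,
let $T$ be the set of other positive bidders, and let
\begin{equation}\label{eq:free}
\bar w_n:=f(T+n)-f(T).
\end{equation}
The set of all positive bidders is tight. So a zero bid receives at
most $\bar w_n$, and a positive bid receives at least $\bar w_n$.
\end{IEEEproof}

The free workload $\bar w_n$ makes the net utility non-concave in the
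bid, and pure equilibria may not exist. Take $N=\tau=2$, $p_n=3/4$,
and $V_n(w)=w$. Unless both bids vanish, $w_n$ is
$2\rho_n/(\rho_1+\rho_2)$ truncated to $[3/4,5/4]$. If both bids
vanish, one client gains by a tiny bid. If only one bid is positive,
it can be halved. If both are positive and a client receives $3/4$,
that client should bid zero. In the remaining case, the first order
conditions give $\rho_1=\rho_2=1/2$. The net utility is then $1/2$,
while a zero bid gives $3/4$.

\begin{theorem}\label{theorem:exist}
If the utilities are deterministic and strictly increasing, a mixed
equilibrium exists for every polymatroid and every rule for the
leftover slots.
\end{theorem}
\begin{IEEEproof}
We use the theorem of Simon and Zame \cite{SZ90}: on compact metric
strategy spaces, a bounded upper hemicontinuous payoff correspondence
with non-empty compact convex values has a measurable selection that
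admits a mixed equilibrium.

Bids above $1+\max_nV_n(f(\{n\}))$ are worse than zero, so we discard
them. Let $\mathcal W(\rho)$ be the set of solutions of
$ACCESS$-$POINT$ for which $\TOT$ is tight. Optimality means that
$\sum_{n:\rho_n>0}\rho_nx_n/w_n\leq\rho(\TOT)$ for all feasible $x$.
This condition survives limits of $(\rho,w)$, since the terms whose
bids tend to zero are non-negative and can be dropped. So $\mathcal W$
has a closed graph. Apply the cited theorem to the convex hull of the
net utility vectors arising from $\mathcal W(\rho)$.

The selection affects only zero bidders. By (\ref{eq:free}), a zero
bid earns at most $V_n(\bar w_n)$, and a bid $r>0$ earns at least
$V_n(\bar w_n)-r$. So, in the equilibrium, almost surely every zero
bidder earns exactly $V_n(\bar w_n)$. By strict monotonicity, some
$w\in\mathcal W(\rho)$ then gives $\bar w_n$ to all zero bidders. It
dominates every other point of $\mathcal W(\rho)$ and has the same
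sum, so it is the only point. The equilibrium payoffs are therefore
the same under the given rule. So are the payoffs of positive
deviations, and a deviation to zero earns no more than their
supremum.
\end{IEEEproof}

\section{An Efficiency Guarantee for All Polymatroids}\label{section:half}

We now show that, for any target vector $x$, the total payment can be
divided among the clients so that each does at least as well as on a
private link of capacity $x_n$, bidding against its own part only.

\begin{lemma}\label{lemma:split}
For every feasible $x$ and all bids $\rho$, there are numbers
$b_n(x,\rho)\geq0$ with $\sum_nb_n\leq\rho(\TOT)$ such that client
$n$, by changing its bid to any $r>0$, receives at least
$x_nr/(r+b_n)$.
\end{lemma}
\begin{IEEEproof}
Let $Y_n(t):=f(H(t)+n)-f(H(t))$, which is zero for $t<\lambda_n$, and
let
\[
b_n:=\int_0^\infty(x_n-Y_n(t))^+\,dt.
\]
For every set $S$ we have
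$x(S)\leq f(S\cup H(t))\leq f(H(t))+\sum_{n\in S}Y_n(t)$. Thus
$\sum_n(x_n-Y_n(t))^+\leq f(H(t))$, and Lemma \ref{lemma:tight} gives
$\sum_nb_n\leq\rho(\TOT)$.

We claim that $\ell X_n(\ell)\geq\int_0^\ell Y_n(t)\,dt$. For
$\ell<\lambda_n$ the integral vanishes and $X_n\geq0$. Otherwise, let
$S+n$ be a blocking set. By Lemma \ref{lemma:supply}(i),
\begin{align*}
\ell X_n(\ell)&=\ell f(S+n)-\rho(S)
+\textstyle\sum_jw_j(\lambda_j-\ell)^+\\
&\geq\ell f(S+n)-\textstyle\sum_{j\in S}w_j\min(\lambda_j,\ell)\\
&=\int_0^\ell[f(S+n)-w(S\cap H(t))]\,dt.
\end{align*}
With $T=S\cap H(t)$, the integrand is at least
$f(T+n)-f(T)\geq Y_n(t)$. This proves the claim.

Hence $X_n(\ell)\geq x_n-b_n/\ell$. If $x_n>0$, we finish by applying
Lemma \ref{lemma:supply}(iii) at $\ell=(r+b_n)/x_n$.
\end{IEEEproof}

\begin{theorem}\label{theorem:half}
On every polymatroid, every Bayes-Nash equilibrium and every coarse
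correlated equilibrium has $\SW\geq\OPT/2$. No larger constant holds
for the pure equilibria of all polymatroids.
\end{theorem}
\begin{IEEEproof}
For a fixed $x$, let $\beta_n(x)$ be the mean of $b_n(x,\rho)$ under
the equilibrium distribution of $\rho$. Then
$\sum_n\beta_n(x)\leq R$. Let client $n$ draw fresh utilities for the
others, compute the optimal vector $x$ for these and its own utility,
and bid $r=\beta_n(x)+\eta$ with $\eta>0$. For deterministic
utilities, this is a constant bid.

The other bids are independent of $(V_n,x)$, and Lemma
\ref{lemma:split} holds for every value of the discarded bid $\rho_n$.
By (\ref{eq:concave}) and Jensen's inequality, the expected utility
given $(V_n,x)$ is at least $V_n(x_n)r/(r+\beta_n(x))\geq V_n(x_n)/2$.
Since $(V_n,x)$ is distributed as $(V_n,x^*)$, summing over clients
gives $\SW-R\geq\OPT/2-R-N\eta$. Let $\eta\rightarrow0$.

For tightness, take $\tau=1$ and reliable channels. Client $0$ has a
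packet in every period. Clients $1,\dots,N$, with $N\geq2$, have
packets in the same three out of every four periods. Then $f(S)=1$ if
$0\in S$, and $f(S)=3/4$ for the other non-empty sets. Let $V_0(w)=w$,
and let $V_n(w)=\frac{N}{3(N-1)}w$ for $n\geq1$. Let $\rho_0=0$ and
$\rho_n=\frac1{4N}$.

By bidding $r$, client $0$ earns
$\max(\frac14,\frac{r}{r+1/4})-r\leq\frac14$, and it earns $\frac14$
now. Client $n\geq1$ earns
\[
\frac{N}{4(N-1)}\cdot\frac{r}{r+(N-1)/(4N)}-r,
\]
which is concave in $r$ and stationary at $r=\frac1{4N}$. So these
bids form an equilibrium. Its total utility
$\frac14+\frac{N}{4(N-1)}$ tends to $\frac12$, while $\OPT=1$.
\end{IEEEproof}

\section{Efficiency for Long Periods}\label{section:upper}

From now on every client has a packet in every period, as in
\cite{HK10}. We set
\[
\epsilon:=\frac{m}{\tau}=\frac1{\tau p},\qquad
s:=\sqrt{\tau(m-1)},\qquad\gamma:=\sqrt{\tau m}.
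\]
We first relate the idle time of a set to its chance of being
completed. We then treat pure equilibria, where the main idea is
easiest to see, and finally Bayes-Nash equilibria.

\subsection{Idle Time and Completion Probability}

Let $D_S:=\sum_{j\in S}m_j-f(S)$ be the expected work for $S$ that does
not fit into a period.

\begin{lemma}\label{lemma:idle}
For every $S$, we have $(1-h(S))I_S^2\leq s^2h(S)$ and
$4I_SD_S\leq s^2$.
\end{lemma}
\begin{IEEEproof}
Serve the clients of $S$ in a fixed order. Give a slot the score $m_j$
if it delivers the packet of client $j$, the score $0$ if its
transmission fails, and the score $1$ if it is idle. Given the past,
each score has mean $1$ and variance at most $m-1$. So the total score
$W$ of a period has mean $\tau$ and variance at most $s^2$.

Let $M=\sum_{j\in S}m_j$ and $h=h(S)$. If $G_S\leq\tau$, then $W-M$ is
the number of idle slots, and otherwise $W<M$. Hence $E(W-M)^+=I_S$
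and $E(M-W)^+=D_S$. By the Cauchy-Schwarz inequality,
\[
(1-h)I_S+hD_S=\mathrm{Cov}(W,1_{\{G_S\leq\tau\}})\leq s\sqrt{h(1-h)}.
\]
For $0<h<1$, dropping $hD_S$ gives the first claim, and the
arithmetic-geometric mean inequality gives the second. If $h=0$ then
$I_S=0$, and if $h=1$ then $D_S=0$.
\end{IEEEproof}

With (\ref{eq:marginal}) and Lemma \ref{lemma:supply}(ii), this shows
that a blocking set $A$ satisfies
\begin{equation}\label{eq:block}
X_n(\ell)\geq m_nh(A),\qquad(1-h(A))I_A^2\leq s^2.
\end{equation}

\subsection{Pure Equilibria}

If much idle time remains below a client's price, the client would
rather pay less and take its chances. This forces the prices of most
slots to be close. The integral in the next lemma is $\tau^2/2$ times
the mean absolute difference between the prices of two random slots,
where idle slots have price zero.

\begin{lemma}\label{lemma:spread}
In every pure equilibrium,
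\[
\int_0^\infty f(H(\ell))\,I_{H(\ell)}\,d\ell\leq s\cdot\SW.
\]
\end{lemma}
\begin{IEEEproof}
Let $0<\ell<\lambda_n$, $\sigma_n:=V_n(w_n)/w_n$, and
$h:=h(H(\ell))$. The set $H(\ell)$ is blocking, so
$X_n(\ell)\geq hm_n\geq hw_n$. The bid $\ell hw_n$ therefore receives
at least $hw_n$. By (\ref{eq:concave}) and the equilibrium condition,
$h(\sigma_n-\ell)\leq\sigma_n-\lambda_n$. Equivalently,
$h(\lambda_n-\ell)\leq(1-h)(\sigma_n-\lambda_n)$, so $h<1$. Lemma
\ref{lemma:idle} now gives
\begin{align*}
\int_0^{\lambda_n}I_{H(\ell)}\,d\ell
&\leq s\int_0^{\lambda_n}
\sqrt{\frac{\sigma_n-\lambda_n}{\lambda_n-\ell}}\,d\ell\\
&=2s\sqrt{\lambda_n(\sigma_n-\lambda_n)}\leq s\sigma_n.
\end{align*}
Multiply by $w_n$, sum over the positive bidders, and use the
tightness of $H(\ell)$.
\end{IEEEproof}

\begin{theorem}\label{theorem:pure}
In the model of \cite{HK10} with all $p_n\geq p$, the loss of every
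pure equilibrium is at most
\[
2\sqrt{\frac{1-p}{\tau p}}+\frac{12}{\tau p}.
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $t:=12\epsilon<1$. Let $\ell_0\geq0$ be the
smallest number with $f(H(\ell_0))\leq\tau/2$. By Lemmas
\ref{lemma:tight} and \ref{lemma:spread},
\begin{equation}\label{eq:median}
\ell_0\tau=\int_0^{\ell_0}[f(H(\ell))+I_{H(\ell)}]\,d\ell
\leq R+\frac{2s}{\tau}\SW.
\end{equation}

Fix $\ell>\ell_0/(1-t)$. We show that each client $n$ has a blocking
set $A$ at $\ell$ with $I_A\geq\tau/3$. If $\ell<\lambda_n$, take
$A=H(\ell)$. Otherwise, let $A=S+n$ be any blocking set. Comparing $S$
with $H(\ell)$ in the first minimum of (\ref{eq:supply}) gives
$g_\ell(S)\leq g_\ell(H(\ell))+m$. By (\ref{eq:g}),
\[
m\geq f(S)-w(S)+t\,w(S\setminus H(\ell_0))\geq t\,[f(S)-\tau/2].
\]
So $f(A)\leq\tau/2+m/t+m\leq2\tau/3$, as required.

By (\ref{eq:block}), $X_n(\ell)\geq(1-9\epsilon)m_n\geq(1-t)x_n^*$.
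Thus the bid $\ell(1-t)x_n^*$ receives at least $(1-t)x_n^*$. Summing
the equilibrium conditions gives
$\SW-R\geq(1-t)\OPT-(1-t)\ell\tau$. Let $\ell$ decrease to
$\ell_0/(1-t)$ and use (\ref{eq:median}). We obtain
$(1-t)\OPT\leq(1+2s/\tau)\SW$, so the loss is at most $t+2s/\tau$.
\end{IEEEproof}

For reliable channels the bound is $12/\tau$. The square root in
Theorem \ref{theorem:pure} is thus due to channel unreliability alone.

\subsection{Bayes-Nash Equilibria}

When bids are random, the sets $H(\ell)$ are random too, and a client
cannot aim at one of them. We work instead with the deterministic
function
\[
J(\ell):=\ell\tau-\sum_jE\min(\ell m_j,\rho_j),\qquad\ell\geq0.
\]
It is convex and Lipschitz, with $J(0)=0$, $J(\ell)\geq\ell\tau-R$,
and right derivative
\begin{equation}\label{eq:slope}
J'(\ell)=\tau-\sum_jm_jP(\rho_j>\ell m_j).
\end{equation}
The next lemma shows that nearly full service is available at price
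$\ell$ if $J$ rises fast enough up to $\ell$. Its proof doubles a
lower bound on the idle time repeatedly. The failure probabilities
form a geometric series, which is why no logarithm appears.

\begin{lemma}\label{lemma:double}
Let the bids be independent, and let $\epsilon\leq1$, $K\geq8$,
$\ell>0$, and $0<y\leq1$. Suppose that
\begin{equation}\label{eq:rise}
J(\ell)-J((1-t)\ell)\geq K\gamma\ell\sqrt t
\quad\mbox{for all }t\in[y,1].
\end{equation}
Then, for each client $n$,
\[
P\big(X_n(\ell)\geq(1-64y/K^2)\,m_n\big)\geq1-6/K^2.
\]
\end{lemma}
\begin{IEEEproof}
Let $A=S+n$ be a blocking set at $\ell$, and let
$S':=\{j\in S:\rho_j>\ell m_j\}$. Compare $S$ with $S'$ in
(\ref{eq:supply}), and use $f(S'+n)\leq m_n+\sum_{j\in S'}m_j$. This
gives the first of the following inequalities, and the second is
immediate from the definition of $D_A$:
\begin{align*}
f(A)&\leq m_n+\sum_{j\in S}\min(m_j,\rho_j/\ell),\\
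(1-t)[f(A)+D_A]&\geq(1-t)m_n\\
&\quad+\sum_{j\in S}\min((1-t)m_j,\rho_j/\ell).
\end{align*}
Define
\[
Z_j(t):=\min(m_j,\rho_j/\ell)-\min((1-t)m_j,\rho_j/\ell)\in[0,tm]
\]
and $\Delta(t):=t\tau-\sum_{j=1}^NZ_j(t)$. Subtracting the two
inequalities, we obtain
\begin{equation}\label{eq:delta}
\Delta(t)\leq t(I_A+m)+(1-t)D_A,\qquad0\leq t\leq1.
\end{equation}

For $t\in[y,1]$, (\ref{eq:rise}) says that
$E\Delta(t)\geq K\gamma\sqrt t$. In particular,
$\sum_jEZ_j(t)\leq t\tau$. By independence, the variance of
$\Delta(t)$ is at most $tm\cdot t\tau=t^2\gamma^2$. Chebyshev's
inequality gives $P(\Delta(t)<K\gamma\sqrt t/2)\leq4t/K^2$. Let $k$ be
the largest integer with $4^{-k}\geq y$. With probability at least
$1-6/K^2$, we then have
\[
\Delta(4^{-i})\geq2^{-i}K\gamma/2,\qquad i=0,\dots,k.
\]

On this event, we prove by induction that $I_A\geq2^iK\gamma/4$ for
$i=0,\dots,k$. Note that $m\leq\gamma$ and $s\leq\gamma$. For $i=0$,
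(\ref{eq:delta}) with $t=1$ gives
$I_A\geq(K/2-1)\gamma\geq K\gamma/4$. If the claim holds for $i-1$,
Lemma \ref{lemma:idle} gives $D_A\leq2^{-i}\cdot2\gamma/K$. Then
(\ref{eq:delta}) with $t=4^{-i}$ gives
\[
4^{-i}I_A\geq2^{-i}\gamma\,(K/2-1-2/K)\geq2^{-i}K\gamma/4,
\]
which is the claim for $i$. Since $4^{-k}<4y$, we conclude that
$I_A\geq K\gamma/(8\sqrt y)$. The lemma follows from
(\ref{eq:block}).
\end{IEEEproof}

\begin{theorem}\label{theorem:bayes}
In the model of \cite{HK10} with all $p_n\geq p$, the loss of every
Bayes-Nash equilibrium is at most $160/\sqrt{\tau p}$.
\end{theorem}
\begin{IEEEproof}
We may assume that $\epsilon\leq1$. Let $\ell^*$ be the smallest
$\ell\geq0$ with $J(\ell)\geq0$ and $J'(\ell)\geq\tau/2$. It exists
because $J'$ is non-decreasing, is right continuous, and tends to
$\tau$. The proof has two parts, which establish
\begin{align}
\SW&\geq(1-18\sqrt\epsilon)\OPT-J(\ell^*),\label{eq:part1}\\
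J(\ell^*)&\leq140\sqrt\epsilon\cdot\SW.\label{eq:part2}
\end{align}
Together they prove the theorem. In both parts we use that $X_n$ is
independent of $(V_n,\rho_n)$.

In the first part, clients try to buy their optimal workloads at a
price $\ell_0>\ell^*$. Let $16\sqrt\epsilon\leq y<1$ and
$\ell:=\ell_0/(1-y)$. Since $J(\ell_0)\geq0=J(0)$, convexity gives
$J\leq J(\ell_0)$ on $[0,\ell_0]$. So, for $t\in[y,1]$,
\[
J(\ell)-J((1-t)\ell)\geq J(\ell)-J(\ell_0)\geq y\ell\tau/2.
\]
Thus (\ref{eq:rise}) holds with $K=y/(2\sqrt\epsilon)\geq8$. By Lemmas
\ref{lemma:double} and \ref{lemma:supply}(iii), a bid $\ell_0x$ with
$0<x\leq m_n$ receives a workload $z\geq(1-y)x$ with probability at
least $1-24\epsilon/y^2$. Integrating over $y$,
\[
E(1-z/x)^+\leq16\sqrt\epsilon
+\int_{16\sqrt\epsilon}^\infty\frac{24\epsilon}{y^2}\,dy
\leq18\sqrt\epsilon.
\]
By (\ref{eq:concave}), this bid has expected net utility at least
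$(1-18\sqrt\epsilon)V_n(x)-\ell_0x$. The same is true for $x=0$. The
equilibrium bid is at least as good for every $x\in[0,m_n]$, so we may
average over the conditional distribution of $x_n^*$ given $V_n$.
Summing over clients gives
$\SW-R\geq(1-18\sqrt\epsilon)\OPT-\ell_0\tau$. Let $\ell_0$ decrease
to $\ell^*$ and use $\ell^*\tau-R\leq J(\ell^*)$ to obtain
(\ref{eq:part1}).

In the second part, clients with high bids try to lower them. We may
assume that $J(\ell^*)>0$. Then $\ell^*>0$ and $J'<\tau/2$ just below
$\ell^*$. By (\ref{eq:slope}),
$\sum_jm_jP(\rho_j\geq\ell^*m_j)\geq\tau/2$, and hence
\begin{equation}\label{eq:high}
\ell^*\tau/2\leq\sum_jE\big[\rho_j1_{\{\rho_j\geq\ell^*m_j\}}\big]
\leq R\leq\SW.
\end{equation}
Define a new $K$ by
\begin{equation}\label{eq:K}
J(\ell^*)=7K\gamma\ell^*=14K\sqrt\epsilon\cdot\ell^*\tau/2.
\end{equation}
If $K\leq10$, (\ref{eq:part2}) follows from (\ref{eq:high}). Suppose
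that $K>10$.

Let $\varphi(x):=J((1-x)\ell^*)/J(\ell^*)$, and let $y$ maximize
$\varphi(x)+\sqrt x/2$ over $[0,1]$. Since $\varphi$ is Lipschitz,
$y>0$. Convexity gives $\varphi(y)\leq1-y$, so $1\leq1-y+\sqrt y/2$
and $y\leq1/4$. Set $\ell:=(1-y)\ell^*$. For $t\in[y,1]$ we have
$(1-t)\ell=(1-x)\ell^*$, where $x=y+t(1-y)\geq y+3t/4$. By the choice
of $y$,
\[
\varphi(y)-\varphi(x)\geq\frac{\sqrt{y+3t/4}-\sqrt y}{2}
\geq\frac{\sqrt{7/4}-1}{2}\sqrt t\geq\frac{\sqrt t}{7}.
\]
So (\ref{eq:rise}) holds for these $\ell$, $y$, and $K$.

Condition on $(V_n,\rho_n)$ with $\rho_n\geq\ell^*m_n$. Let $z$ be the
workload of client $n$ if it bids $(1-y)\rho_n\geq\ell m_n$ instead.
By Lemma \ref{lemma:supply}(iv), $(1-y)w_n\leq z\leq w_n$, so its
utility falls by at most $yV_n(m_n)$. With probability at least
$1-6/K^2$, Lemmas \ref{lemma:double} and \ref{lemma:supply}(iii) give
$z\geq(1-64y/K^2)m_n$, and then its utility falls by at most
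$64yV_n(m_n)/K^2$. The client saves $y\rho_n$. The equilibrium
condition therefore gives $\rho_n\leq70V_n(m_n)/K^2$.

The same event has probability at least $0.94$ and implies
$w_n\geq z\geq0.84\,m_n$. So
$E[V_n(w_n)\mid V_n,\rho_n]\geq0.7\,V_n(m_n)$, and
\[
\rho_n\leq\frac{100}{K^2}E[V_n(w_n)\mid V_n,\rho_n].
\]
Now (\ref{eq:high}) improves to $\ell^*\tau/2\leq100\,\SW/K^2$. By
(\ref{eq:K}), $J(\ell^*)\leq1400\sqrt\epsilon\,\SW/K$, which proves
(\ref{eq:part2}).
\end{IEEEproof}

\section{Lower Bounds on the Loss}\label{section:lower}

\subsection{A Pure Equilibrium with Square-Root Loss}

We build a system in which a large group of clients occupies about
one period of work. It is followed by many pairs of clients, each
paying a slightly lower price than the pair before it.

\begin{theorem}\label{theorem:lower}
There are absolute constants $c,d_0>0$ with the following property.
Whenever $\tau p(1-p)\geq d_0^2$, some system with all $p_n=p$ has a
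pure equilibrium whose loss is at least $c\sqrt{(1-p)/(\tau p)}$. All
bids are positive, and the utilities can be taken strictly increasing,
strictly concave, and continuously differentiable.
\end{theorem}
\begin{IEEEproof}
In this proof we measure service by delivery ratios and write $\psi$
for the price per unit of delivery ratio. Let $B$ be binomial with
parameters $(\tau,p)$, and let $h_j:=P(B\geq j)$. The client in place
$j$ of a priority order has delivery ratio $h_j$. Lemmas
\ref{lemma:tight} and \ref{lemma:supply} apply with
$f(S)=h_1+\dots+h_{|S|}$.

Let $d:=\sqrt{\tau p(1-p)}$, $a:=\lfloor\tau p\rfloor\geq d^2-1$, and
$k:=\lfloor d/20\rfloor$. Group $0$ has $a$ clients, and each of the
groups $1,\dots,k$ has two. Define $\bar q:=h_a$,
$q_0:=(h_1+\dots+h_a)/a$, $\psi_0:=1$, and, for $1\leq i\leq k$,
\begin{align*}
&q_i^+:=h_{a+2i-1},\qquad q_i^-:=h_{a+2i},\\
&q_i:=(q_i^++q_i^-)/2,\qquad\psi_i:=(q_i/\bar q)^2.
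\end{align*}
Each client in group $i$ bids $\psi_iq_i\leq1$. Serving the groups in
order, with a uniformly random order inside each group, gives the
ratios $q_i$. It also makes every union of initial groups tight. The
prices $\psi_i$ decrease strictly, so by Lemma \ref{lemma:tight} this
is the outcome of the bids.

We collect some estimates, valid for all large $d$. The central and
local limit theorems for the binomial law hold uniformly as
$d\rightarrow\infty$. They give $0.45\leq\bar q\leq0.55$ and
$0.3/d\leq P(B=j)\leq0.45/d$ for $a\leq j\leq a+2k$. Hence, for
$i\geq1$,
\begin{equation}\label{eq:estimates}
\frac{0.3\,i}{d}\leq\bar q-q_i\leq0.045,\qquad
q_i-q_i^-\geq\frac{0.15}{d},
\end{equation}
and so $0.81\leq\psi_i<1-1/a$. Also,
$q_0=E\min(a,B)/a\geq1-d/a\geq0.9$. Binomial tails are log-concave,
so, for $1\leq j<k$,
\begin{equation}\label{eq:logconcave}
\frac{q_j^+}{q_j}\leq\frac{q_j^+}{q_j^-}\leq\frac{q_j^-}{q_{j+1}^+}
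\leq\frac{q_j}{q_{j+1}}.
\end{equation}

We begin with piecewise linear utilities that vanish at zero. In group
$0$, the slope is $6$ up to $3/4$, and $a/(a-1)$ afterwards. In group
$i\geq1$, the slope is $7d$ up to $q_i$, then $3/2$ up to $\bar q$,
and then $0$. We check three kinds of deviations by a client of group
$i$, whose size we denote by $\nu$.

First, consider bids that keep the client within its group. Let $z$
lie between the ratios of the last and the first place of the group.
We can give $z$ to the client and $(\nu q_i-z)/(\nu-1)$ to each other
member, leaving the other groups unchanged. Under the bid
\[
C_i(z):=z\,\psi_i\,\frac{(\nu-1)q_i}{\nu q_i-z},
\]
all members have the price $C_i(z)/z$. By Lemma \ref{lemma:tight},
this is the outcome whenever that price is in
$[\psi_{i+1},\psi_{i-1}]$, where $\psi_{-1}:=\infty$ and
$\psi_{k+1}:=0$. For $i=0$, this holds for all $z\in[\bar q,h_1]$,
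since the price is at least $1-1/a$. For $i\geq1$, it holds from
$z=q_i^-$ to slightly above $q_i$, since
$\psi_iq_i/q_i^+\geq\psi_{i+1}$ by (\ref{eq:logconcave}). We call
these bids \emph{local}. The function $C_i$ is strictly convex, and
$C_i'(q_i)=\psi_i\nu/(\nu-1)$ is a supergradient of the utility at
$q_i$. So the given bid is the best local bid.

Second, a bid below the local range receives at most the ratio of the
last place, by Lemma \ref{lemma:supply}(iv). The utility falls by at
least $6(0.75-0.55)=1.2$ in group $0$, and by at least
$7d\cdot0.15/d=1.05$ in the other groups. The saving is at most $1$.

Third, consider higher bids. In group $0$ the local range already
reaches the largest possible ratio $h_1$, so let $i\geq1$. A bid
$r>\psi_iq_i$ receives some $z\geq q_i$ at a price
$\psi=r/z\geq\psi_i$, with $z=X_n(\psi)$. Let $z':=\min(z,\bar q)$. We
claim that
\begin{equation}\label{eq:steep}
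z'\leq q_i\psi/\psi_i.
\end{equation}
If $\psi\geq1$, the right side is at least
$\bar q^2/q_i\geq\bar q$. Otherwise, $\psi_j\leq\psi<\psi_{j-1}$ for
some $1\leq j\leq i$. By Lemma \ref{lemma:supply}(i), the union $H$ of
groups $0,\dots,j-1$ attains the second minimum in (\ref{eq:supply}).
If $j<i$, take $S=H$ in the first minimum. By (\ref{eq:logconcave}),
\[
z\leq q_j^+\leq q_j^2/q_i=q_i\psi_j/\psi_i\leq q_i\psi/\psi_i.
\]
If $j=i$, let $S$ consist of $H$ and the other member of the pair.
Then $z\leq q_i(2-\psi_i/\psi)\leq q_i\psi/\psi_i$. This proves
(\ref{eq:steep}). It follows that $r\geq\psi_i(z')^2/q_i$, and so
\[
r-\psi_iq_i\geq2\psi_i(z'-q_i)\geq1.62\,(z'-q_i).
\]
The utility rises by only $1.5\,(z'-q_i)$. The bids therefore form a
pure equilibrium.

We now improve on its outcome. Raise every client in groups
$1,\dots,k$ to $\bar q$. The total increase is
$\delta:=2\sum_{i=1}^k(\bar q-q_i)$, and (\ref{eq:estimates}) gives
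$d/1500\leq\delta\leq d$ for large $d$. Lower every client in group
$0$ to $q_0-\delta/a$, which is at least $3/4$ for large $d$. The new
vector is sorted in non-increasing order, and its partial sums do not
exceed the old ones. It is thus feasible. The total utility rises by
\[
\Big(\frac32-\frac{a}{a-1}\Big)\delta\geq\frac{d}{4500}.
\]
On the other hand, $\SW\leq6a+14kd\leq7\tau p$. So the loss is at
least an absolute constant times
$d/(\tau p)=\sqrt{(1-p)/(\tau p)}$.

Finally, approximate the derivative of each utility in $L^1$ by a
continuous, positive, strictly decreasing function that equals
$C_i'(q_i)$ at $q_i$. This is possible because $C_i'(q_i)$ is a
positive supergradient there. By concavity, the given bid remains the
best local bid. The estimates above show that all other bids were
worse by a margin bounded away from zero. So a close enough
approximation preserves the equilibrium and half of its loss.
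\end{IEEEproof}

\begin{corollary}
Consider all systems in the model of \cite{HK10} with period $\tau$
and all $p_n\geq p$, and suppose that $\tau p(1-p)\geq d_0^2$. Up to
absolute constant factors, the worst loss of a pure equilibrium is
$\sqrt{(1-p)/(\tau p)}$. If $p$ is bounded away from $1$, the worst
losses of pure, mixed, and Bayes-Nash equilibria are all of order
$1/\sqrt{\tau p}$.
\end{corollary}
\begin{IEEEproof}
Combine Theorems \ref{theorem:pure}, \ref{theorem:bayes}, and
\ref{theorem:lower}, noting that
$1/(\tau p)\leq d_0^{-1}\sqrt{(1-p)/(\tau p)}$.
\end{IEEEproof}

\subsection{Correlated Bids}

Theorem \ref{theorem:bayes} does not extend to coarse correlated
equilibria. Take $2\tau$ clients with reliable channels and
$V_n(w)=\min(2w,1)$, so that $\OPT=2\tau$. With probability $3/4$, all
clients bid $1/12$. With probability $1/4$, a uniformly random set of
$\tau+1$ clients bid $1/2$ and the others bid zero. Each client has
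expected net utility at least
$\frac34\cdot\frac{11}{12}+\frac14\cdot\frac12\cdot\frac12=\frac34$.

In the second case, a deviating client faces at least $\tau$ bids of
$1/2$. Then $X_n(1/2)=\bar w_n=0$, and a bid $r$ receives at most
$2r$. So a constant bid $r$ earns at most
$\frac34+\frac14\cdot4r-r=\frac34$. This is a coarse correlated
equilibrium, and its loss is $\frac18-\frac1{8\tau}$.

\section{Concluding Remarks}\label{section:conclusion}

We have analyzed the bidding game of Hou and Kumar for clients that
anticipate the scheduler and have non-negative concave utilities. Half
of the optimal utility survives on every polymatroid, and
variable-bit-rate traffic can lose the other half. When every client
has a packet in every period and bids are independent, the loss
vanishes as the period grows. For a fixed reliability bound $p<1$, its
worst-case order is exactly $\tau^{-1/2}$.

Several questions remain. We have not optimized the constants, and
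Theorems \ref{theorem:pure} and \ref{theorem:bayes} improve on Theorem
\ref{theorem:half} only for large $\tau p$. We do not know whether the
factor $\sqrt{1-p}$ of Theorem \ref{theorem:pure} persists for mixed
equilibria. We have also not determined the worst efficiency of a pure
equilibrium over all $\tau$ and $p$ in the model of \cite{HK10}. It is
at least $1/2$ by Theorem \ref{theorem:half}. It is at most $3/4$,
because the case $\tau=1$ is the single link of \cite{JT04}.

\end{document}
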